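\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\net}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}[1]{\|#1\|_{\mathrm{HS}}}

\begin{document}

\title{Thresholds for ab initio classification in heterogeneous cryo-electron microscopy of Gaussian random molecules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cryo-electron microscopy data set often mixes several conformations of a molecule. Its images must then be classified, although their orientations are unknown. Existing guarantees for classification by common lines assume that these lines can be detected in pairs of images, which fails at high noise.

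In this paper we determine when classification is possible from the images alone, in a random model. A fixed number of conformations are Gaussian random volumes of bandwidth $L$ and pairwise correlation $1-h\ge 1/2$. We observe $N$ uniformly oriented projections in white noise, at signal-to-noise ratio $\lambda$. We fix $\delta\in(0,1)$, assume $L^\delta\le N\le L^2$ and $\lambda\le\min(1,L/N)$, and let $L\to\infty$. If $h^2\lambda^2LN\to0$, no method classifies better than guessing. If $h^2\lambda^2LN\ge L^\delta$, an exhaustive search recovers the classes and orientations of all but a vanishing fraction of the images. If in addition $\lambda^2L\sqrt N\ge L^\delta$, the same is achieved in polynomial time, even when a typical pair of images reveals nothing about its common line. If $\lambda^2L\sqrt N\le L^{-\delta}$, every polynomial estimator of degree at most $L^{\delta/10}$ fails.
\end{abstract}

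\section{Introduction}

Single particle cryo-electron microscopy (cryo-EM) determines the structure of a molecule from many noisy projection images, each taken in an unknown orientation. When the sample contains several conformations, the conformation behind each image is unknown as well. The two unknowns obstruct each other. Conformations are told apart by small differences between correctly oriented images, while images are usually oriented against a model of the molecule. The \emph{ab initio heterogeneity problem} is to find both the classes and the orientations with no initial model.

Several families of methods address this problem. Likelihood optimization is the standard in practice~\cite{scheres,kaz}, but it has no global guarantee. Covariance estimation~\cite{kks,anden} is well understood, but takes the orientations as input. The method of moments needs no orientations~\cite{bbknpw,fan}. Its theory mostly describes a molecule of fixed dimension as the noise grows, and recently it has been proved to reconstruct a generic homogeneous volume under a condition on the radial shells~\cite{balanov}. The last family compares pairs of images along their common lines and partitions the resulting graph~\cite{shatsky,AS,muller}.

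Our starting point is the work of Aizenbud and Shkolnisky~\cite{AS}, who gave a guarantee for a method of the last family. They consider two classes of equal size. They assume that the rotations are given with error at most $\varepsilon$, that common lines within a class are detected with error at most $\varepsilon$, and that lines detected between classes are uniformly random. They then prove that a max-cut algorithm has precision at least $0.87-3.555\varepsilon$. These hypotheses concern the output of earlier processing steps. This leaves open the underlying question: at what noise level, and from how many images, can a heterogeneous data set be classified at all, and when can this be done efficiently?

We answer this question for Gaussian random molecules. Let $L$ be the bandwidth, $N$ the number of images, $\lambda$ the signal-to-noise ratio per Fourier coefficient, and $1-h$ the correlation between two conformations. The number of classes and their proportions are fixed, the orientations are uniform, and we assume $h\le1/2$, $L^\delta\le N\le L^2$ and $\lambda\le\min(1,L/N)$ for a fixed $\delta\in(0,1)$. Our results are as follows.
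\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|}
\hline
Condition & Classification & \\ \hline
$h^2\lambda^2LN\to0$ & impossible, even with known rotations & Theorem~\ref{thm:info}\\
$h^2\lambda^2LN\ge L^\delta$ & possible by exhaustive search & Theorem~\ref{thm:upper}\\
$h^2\lambda^2LN\ge L^\delta$, $\lambda^2L\sqrt N\ge L^\delta$ & possible in polynomial time & Theorem~\ref{thm:upper}\\
$\lambda^2L\sqrt N\le L^{-\delta}$ & impossible for low-degree polynomials & Theorem~\ref{thm:ld}\\ \hline
\end{tabular}
\end{center}
Both positive results also recover the orientations. Thus, within the stated range and up to arbitrarily small powers of $L$, the number of images needed is $1/(h^2\lambda^2L)$, whereas
\[
\max\left\{\frac{1}{h^2\lambda^2L},\ \frac{1}{(\lambda^2L)^2}\right\}
\]
images are sufficient in polynomial time and necessary for low-degree polynomials. A lower bound for low-degree polynomials is a standard form of evidence for computational hardness~\cite{SW}. It is not a proof that every polynomial-time algorithm fails.

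The thresholds have a geometric explanation. Since a molecule has finite size, two images whose views differ by an angle $\theta$ are correlated on a strip around their common line. This strip holds about $L/\theta$ Fourier coefficients, so the evidence carried by the pair is about $\lambda^2L/\theta$. This equals $\lambda^2L$ for a typical pair, and $\lambda^2L\sqrt N$ for an image and its nearest neighbor. Its sum over all partners of an image is $\lambda^2LN$, of which a fraction $h^2$ concerns the class. Our algorithm starts from nearest neighbors and extends the orientations to larger angles in a bounded number of rounds. It then classifies by a cut problem on almost all pairs. The lower bound shows that if even nearest neighbors carry too little evidence, low-degree polynomials cannot get started.

The result differs from that of~\cite{AS} in four ways. Our hypotheses concern the images themselves, and no rotations are supplied. We allow $\lambda^2L\to0$, in which case pairwise detection of common lines is no better than chance (Theorem~\ref{thm:info}). The precision tends to one, also for unequal classes. Finally, there are matching lower bounds. The price is that our molecules are random. Thresholds of this kind are known for simpler models without tomographic projection, namely statistical thresholds for high-dimensional multi-reference alignment~\cite{romanov}, and low-degree thresholds for group synchronization with independent noise on each pair~\cite{kireeva,li}. We know of no earlier published determination of either threshold for ab initio classification of projection images.

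We use several known ideas. Comparing nearby views is the basis of class averaging~\cite{szsh}, and aligning images to a partial reconstruction is projection matching~\cite{penczek}. Enumerating a small set of seeds is a common device for dense optimization problems~\cite{akk}. Our analysis of the cut relaxation follows Gu\'edon and Vershynin~\cite{gv}. The low-degree bound rests on the cumulant inequality of Schramm and Wein~\cite{SW}; conditioning on latent variables to evaluate such cumulants also appears in~\cite{egv}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:strips} introduces the statistic by which we compare two images. The algorithm is presented in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:upper}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem formulation}\label{sec:model}

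We identify a rotation $R\in SO(3)$ with its first two columns, so that $Rx\in\R^3$ for $x\in\R^2$, and $\|R-R'\|$ is the operator norm of a $3\times2$ matrix. The third column $n$, up to sign, is the \emph{view} of $R$. We write $d(R,R')=|n\times n'|$ for the sine of the angle between two views.

Let $\psi_0,\ldots,\psi_K$ be independent real centered Gaussian random volumes whose Fourier transforms have covariance
\begin{equation}\label{eq:cov}
\E\,\hat\psi_k(\xi)\overline{\hat\psi_k(\eta)}=\Phi(\xi,\eta):=\exp\Big(-\frac{|\xi-\eta|^2}{2}-\frac{|\xi|^2+|\eta|^2}{2L^2}\Big).
\end{equation}
Such a volume is white noise, confined by a Gaussian envelope of unit size and blurred at the scale $1/L$. It is a centered Gaussian version of the random ``bag of atoms'' behind Wilson statistics~\cite{wilson}. The $K$ conformations are
\[
\phi_k=\sqrt{1-h}\,\psi_0+\sqrt h\,\psi_k,\qquad k=1,\ldots,K.
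\]
Image $i$ has a uniformly distributed rotation $R_i$ and a class $C(i)$, which equals $k$ with probability $\pi_k>0$. We put $G_k=\{i:C(i)=k\}$. By the projection-slice theorem, the Fourier transform of the image is
\begin{equation}\label{eq:model}
Y_i=X_i+Z_i,\qquad X_i(x)=\sqrt\lambda\,\hat\phi_{C(i)}(R_ix),\qquad i=1,\ldots,N.
\end{equation}
Here $Z_i$ is standard white noise on the real Hilbert space of functions $f\in L^2(\R^2)$ with $f(-x)=\overline{f(x)}$. The volumes $\psi_k$, the rotations, the classes and the noises are all independent.

Let $S(R,R')$ be the integral operator with kernel $\Phi(Rx,R'y)$. It is unchanged if $R$ and $R'$ are multiplied on the left by the same element of $O(3)$. We abbreviate $S_{ij}=S(R_i,R_j)$ and $d_{ij}=d(R_i,R_j)$. Given the rotations and the classes, the images are jointly Gaussian, and
\begin{equation}\label{eq:cross}
\E\,X_i\otimes X_j=\lambda\rho_{ij}S_{ij},\qquad \rho_{ij}=1-hJ_{ij},\qquad J_{ij}=\mathbf 1\{C(i)\ne C(j)\}.
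\end{equation}

Throughout, $K\ge2$, $\pi_1,\ldots,\pi_K$ and $\delta\in(0,1)$ are fixed, and constants may depend on them. We let $L\to\infty$, with $N,\lambda,h$ depending on $L$ and satisfying
\begin{equation}\label{eq:range}
L^\delta\le N\le L^2,\qquad 0<\lambda\le\min(1,L/N),\qquad 0<h\le1/2 .
\end{equation}
The bound $N\le L^2$ says that there are no more images than pixels. A Fourier coefficient at frequency $L$ is seen by about $N/L$ images, so $\lambda\le L/N$ says that $L$ is at or beyond the resolution limit of the data set. (A larger $\lambda$ can be brought into this range by adding noise.) The algorithms are given $K,L,\lambda,h$ and $\delta$. We write $\ell=\log L$, and $\Ot(\cdot)$ hides a fixed power of $\ell$. ``With high probability'' means with probability tending to one.

\section{Comparing two images: common strips}\label{sec:strips}

Let $[x]\in\mathbb Z^2$ be the lattice point nearest to $x$, and let $\Omega=\{x: L\le|[x]|\le2L\}$. For trial rotations $R,R'$ and a width $b$, let $T_b(R,R')$ be the operator with kernel
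\[
\mathbf 1\big\{x,y\in\Omega,\ |R[x]-R'[y]|\le b\big\}.
\]
Our algorithms use the images only through the \emph{strip correlations} $\ip{Y_i}{T_b(R,R')Y_j}$. These are bilinear in the integrals of the images over $O(L^2)$ unit squares. For $i\neq j$, the conditional mean of a strip correlation is $\lambda\rho_{ij}\ip{T_b(R,R')}{S_{ij}}$, where the inner product of operators is the Hilbert--Schmidt one. We also define the total mass
\[
m(R,R')=\int_\Omega\int_\Omega\Phi(Rx,R'y)\,dx\,dy .
\]

\begin{lemma}\label{lem:strip}
Let $R,R',Q,Q'$ be rotations, $d=d(R,R')$, $\ell\le b=\Ot(1)$ and $T=T_b(R,R')$. For large $L$, the following hold.
\begin{enumerate}
\item[(a)] $m(R,R')\asymp L/(d+1/L)$, $\hs{S(R,R')}^2=O(L/d)$ and $\hs{T}^2=\Ot(L/d)$. In operator norm, $\|S(R,R')\|\le2\pi$ and $\|T\|=\Ot(1)$.
\item[(b)] $0\le\ip{T}{S(Q,Q')}\le m(Q,Q')$. If $\ip{T}{S(Q,Q')}\ge1$, then there are $x,y\in\Omega$ with $|Rx-R'y|\le2b$ and $|Qx-Q'y|\le b$.
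\item[(c)] If $\|R-Q\|$ and $\|R'-Q'\|$ are at most $b/(10L)$, then $\ip{T}{S(Q,Q')}\ge m(Q,Q')-1$. If moreover $d\ge1/\ell$, then $\ip{T}{S(Q,Q')}=m(R,R')+\Ot(1)$.
\item[(d)] If $|Rx-R'y|\le2b$, then $Rx$ and $R'y$ are both within $O(b/d)$ of one point on the common line of the planes $R\R^2$ and $R'\R^2$.
\item[(e)] If $U$ is uniform in $SO(2)$, then $\E_U\ip{S(Q,Q'U)}{S(R,R')}=O(\ell/d)$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:strip}. Part (c) is the reason for using a flat window. Rotation errors somewhat larger than the resolution change the mean only by a relative amount $\Ot(1/L)$, so they are not mistaken for heterogeneity. Part (e) is used only for the lower bound.

For an $N\times N$ matrix $M$, let $\|M\|_1=\sum|M_{ij}|$, and let $\|M\|_G$ be the maximum of $\sum M_{ij}\ip{p_i}{q_j}$ over vectors $p_i,q_j$ of norm at most one. The latter is the value of a semidefinite program. It is at most $\|M\|_1$, and does not increase on passing to a submatrix. Grothendieck's inequality (see~\cite{alonnaor}) gives
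\begin{equation}\label{eq:groth}
\|M\|_G\le2\max_{a,a'\in\{\pm1\}^N}\sum_{i,j}M_{ij}a_ia'_j .
\end{equation}

\section{Algorithm description}\label{sec:alg}

Fix a set $\net$ of $O(L^3)$ rotations such that every rotation is within $1/L$ of one of them. A \emph{candidate} is an assignment of a rotation $\tilde R_i\in\net$ to each image under consideration. The algorithm has two stages. The first produces a list of candidates, one of which is accurate. The second selects a candidate from the list and partitions the images.

\subsection{Growing the orientations}

Set $\tau=\lceil4/\delta\rceil$ and $\gamma=N^{1/(2\tau+2)}$, and define
\begin{equation}\label{eq:scales}
\theta_t=\frac{\gamma^{t+1}}{100\sqrt N},\qquad N_t=\lfloor\gamma^{2t}\rfloor,\qquad b_t=\ell^{\,t}.
\end{equation}
Note that $\theta_\tau=1/100$ and $N_0=1$. We split the images by index into batches $0,\ldots,\tau$. Each batch $t<\tau$ has $\lfloor N/\ell\rfloor$ images, and batch $\tau$ has the remaining $(1-o(1))N$.

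Next we fix a forest of views. Its roots have level $\tau$; they are $O(1)$ views such that every view is within angle $\theta_\tau$ of a root. A node $v$ of level $t\ge1$ has two children of level $t-1$, placed at angle $10\theta_t$ from $v$ in two perpendicular directions. The forest has $O(2^\tau)$ nodes.

A \emph{reference} at a node $v$ of level $t<\tau$ is a set $A$ of $N_t$ images of batch $t$, together with rotations $\tilde R_i\in\net$, $i\in A$, whose views are within angle $2\theta_t$ of $v$. An image $j$ of batch $t$ \emph{matches} a reference $A$ of level $t-1$ at the rotation $R$ if
\begin{equation}\label{eq:match}
\sum_{i\in A}\ip{Y_j}{T_{b_t}(R,\tilde R_i)Y_i}\ \ge\ \frac{\lambda N_{t-1}L}{\theta_t\,\ell}.
\end{equation}
A match determines a common line, and matches with two references determine the rotation. The references at the leaves, which we call \emph{seeds}, are single images, and Algorithm~\ref{alg:grow} tries all of them.

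\begin{algorithm}[ht]
\caption{Candidate rotations from images}\label{alg:grow}
\begin{algorithmic}[1]
\State \textbf{Input:} images $Y_1,\ldots,Y_N$. \textbf{Output:} a list of candidates for batch $\tau$.
\For{each choice of seeds}
\For{$t=1,\ldots,\tau$ and each node $v$ of level $t$}
\State \parbox[t]{0.84\linewidth}{Accept an image $j$ of batch $t$ if it matches the references of both children of $v$ at one $R\in\net$ whose view is within angle $2\theta_t$ of $v$. Record the first such $R$.\strut}
\State \parbox[t]{0.84\linewidth}{If $t<\tau$, take the first $N_t$ accepted images as the reference at $v$. If there are fewer, abandon these seeds.\strut}
\EndFor
\State \parbox[t]{0.88\linewidth}{Give each image of batch $\tau$ the rotation recorded at the first root that accepted it, or an arbitrary rotation in $\net$ if none did. Add this candidate to the list.\strut}
\EndFor
\end{algorithmic}
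\end{algorithm}

\subsection{Selecting a candidate and cutting the graph}

The second stage takes a list of candidates and a width $b$, with $\ell\le b=\Ot(1)$. Put $B=b\ell^2$. For a candidate $\tilde R$, let $E(\tilde R)$ be the set of pairs $(i,j)$ with $d(\tilde R_i,\tilde R_j)\ge1/\ell$. We define a score and edge weights by
\begin{equation}\label{eq:Fw}
F(\tilde R)=\sum_{(i,j)\in E(\tilde R)}\ip{Y_i}{T_b(\tilde R_i,\tilde R_j)Y_j},\qquad
w_{ij}(\tilde R)=\frac1h\left(1-\frac{\ip{Y_i}{T_B(\tilde R_i,\tilde R_j)Y_j}}{\lambda\, m(\tilde R_i,\tilde R_j)}\right),
\end{equation}
with $w_{ij}=0$ outside $E(\tilde R)$. For accurate rotations, the mean of $w_{ij}$ on $E(\tilde R)$ is close to $0$ within a class and to $1$ between classes. As in~\cite{AS}, we therefore look for a large cut. We subtract $1/2$ from the weights, so that splitting a large class is penalized, and solve the relaxation
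\begin{equation}\label{eq:sdp}
\max\Big\{\sum_{i,j}(w_{ij}-\tfrac12)(1-\Sigma_{ij})\ :\ \Sigma\succeq0,\ \Sigma_{ii}=1,\ \Sigma_{ij}\ge0\Big\}.
\end{equation}
A candidate is \emph{spread} if, for every unit vector $u$, at most $\ell B(1+N/L)$ of its views $\tilde n_i$ satisfy $|u\cdot\tilde n_i|\le3B/L$. This concerns the depth of an arrangement of $N$ bands on the sphere, and can be checked in polynomial time. For a partition $\tilde G$, let $J(\tilde G)$ be the indicator matrix of the pairs that it separates.

\begin{algorithm}[ht]
\caption{Classes and rotations from a list of candidates}\label{alg:cut}
\begin{algorithmic}[1]
\State \textbf{Input:} images, a list of candidates, a width $b$. \textbf{Output:} rotations and a partition.
\For{each spread candidate $\tilde R$ in the list}
\State Compute $w=w(\tilde R)$ and a solution $\Sigma$ of~\eqref{eq:sdp}.
\For{each $K$-tuple of images $p_1,\ldots,p_K$}
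\State Form $\tilde G$ by assigning each image $j$ to a class $k$ that maximizes $\Sigma_{p_kj}$.
\State Retain $(\tilde R,\tilde G)$ if $\|w-J(\tilde G)\|_G\le N^2/\sqrt\ell$.
\EndFor
\EndFor
\State \Return a retained pair with the largest score $F(\tilde R)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:grow} tries $(N|\net|)^{O(2^\tau)}$ choices of seeds, and Algorithm~\ref{alg:cut} spends polynomial time on each candidate. Inverse polynomial accuracy suffices for the integrals $m$ and for the semidefinite programs. The combined running time is therefore polynomial in $L$, with an exponent that depends on $\delta$ and $K$.

\section{Error bounds}\label{sec:upper}

\begin{definition}\label{def:success}
An algorithm that returns rotations $\tilde R_i$ and a partition $\tilde G_1,\ldots,\tilde G_K$ \emph{succeeds} if the following holds with high probability. There are a relabeling of the parts and a matrix $H\in O(3)$ such that all but $o(N)$ images satisfy
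\[
i\in\tilde G_{C(i)}\qquad\text{and}\qquad\|\tilde R_i-HR_i\|=\Ot(1/L).
\]
\end{definition}

In the terminology of~\cite{AS}, such a partition is $(1-o(1))$-precise. The matrix $H$ accounts for the unavoidable global rotation and handedness.

\begin{theorem}\label{thm:upper}
Assume~\eqref{eq:range} and $h^2\lambda^2LN\ge L^\delta$.
\begin{enumerate}
\item Algorithm~\ref{alg:cut}, applied to the list $\net^N$ with $b=\ell$, succeeds.
\item Suppose also that $\lambda^2L\sqrt N\ge L^\delta$. Apply Algorithm~\ref{alg:cut} to batch $\tau$, with the list from Algorithm~\ref{alg:grow} and $b=b_{\tau+1}$, and treat the other images arbitrarily. This procedure succeeds and runs in polynomial time.
\end{enumerate}
\end{theorem}

The proof has three steps.
\begin{enumerate}
\item Correct seeds produce an accurate candidate (Lemma~\ref{lem:grow}).
\item The score and the weights are close to their means for all spread candidates at once (Lemma~\ref{lem:uniform}). The list may therefore depend on the data.
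\item If the list contains an accurate candidate, then Algorithm~\ref{alg:cut} succeeds (Lemma~\ref{lem:select}).
\end{enumerate}
In this section we condition on the true rotations and classes.

\begin{lemma}\label{lem:grow}
Assume~\eqref{eq:range} and $\lambda^2L\sqrt N\ge L^\delta$. With high probability, the list of Algorithm~\ref{alg:grow} contains a candidate with $\|\tilde R_j-R_j\|\le b_{\tau+1}/(10L)$ for every $j$ in batch $\tau$.
\end{lemma}

\begin{proof}
By~\eqref{eq:range}, $L^{c}\le\gamma\le L^{\delta/4}$ for some $c>0$, and $L\theta_t\ge\gamma/100$. Moreover, for $t\ge1$,
\begin{equation}\label{eq:snr}
(\lambda L)^2\ge\lambda^2L\sqrt N\ge L^\delta,\qquad
\frac{N_{t-1}\lambda^2L}{\theta_t}\ge\gamma^{t-3}\lambda^2L\sqrt N\ge L^{\delta/2}.
\end{equation}
The expected number of images of batch $t<\tau$ whose view is within $\theta_t$ of a given node is of order $\gamma^{2t+2}/\ell$. With high probability, there are at least $N_t$ such images for every node of level $t$. At each leaf we take one such image as the seed, with its true rotation rounded to $\net$. These seeds depend only on the true rotations, and we analyze only this run.

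\emph{The noise in~\eqref{eq:match}.} Fix a node $v$ of level $t$, and write $\theta=\theta_t$ and $a=N_{t-1}$. Let $A$ be the reference at a child of $v$, and let $R\in\net$ have its view within $2\theta$ of $v$. The views of $R$ and $\tilde R_i$, $i\in A$, are at an angle between $7\theta$ and $13\theta$. Hence $T_i=T_{b_t}(R,\tilde R_i)$ satisfies $\hs{T_i}^2=\Ot(L/\theta)$.

The vectors $X_i/\sqrt\lambda$ and $Z_i$ have covariances of norm $O(1)$. Apply~\eqref{eq:hw} of Appendix~\ref{app:gauss}, with $s=\ell^2$, to each of the three terms of $\ip{Y_j}{TY_i}$ that contain a signal. With high probability,
\[
\ip{Y_j}{TY_i}=\lambda\rho_{ji}\ip{T}{S_{ji}}+\ip{Z_j}{TZ_i}+\Ot\big(\sqrt\lambda\,\hs T\big)
\]
for all $i\ne j$ and all the polynomially many operators $T=T_{b_t}(R,R')$ with $R,R'\in\net$.

It remains to bound $\ip{Z_j}{V}$, where $V=\sum_{i\in A}T_iZ_i$. For a fixed reference and a fixed $R$, we have $\E\|V\|^2=\Ot(aL/\theta)$, and $\|V\|$ is an $\Ot(\sqrt a)$-Lipschitz function of the noise. There are $e^{O(a\ell)}$ choices of the reference and of $R$. By~\eqref{eq:lip} with $s=a\ell^2$, with high probability all of them satisfy $\|V\|=\Ot(\sqrt{aL/\theta}+a)$. The actual reference is determined by batches $0,\ldots,t-1$, so the actual $V$ is independent of $Z_j$. Thus, with high probability, $|\ip{Z_j}{V}|\le\ell\|V\|$ for all $j$ in batch $t$ and all $R$. Altogether, the left side of~\eqref{eq:match} equals
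\begin{equation}\label{eq:matchmean}
\lambda\sum_{i\in A}\rho_{ji}\ip{T_i}{S_{ji}}+\frac{\lambda aL}{\theta}\cdot\Ot\left(\frac1{\sqrt{\lambda L}}+\sqrt{\frac{\theta}{a\lambda^2L}}+\frac1{\lambda L}\right).
\end{equation}
By~\eqref{eq:snr}, the last factor is $\Ot(L^{-\delta/4})$.

\emph{Induction.} We show that the run is not abandoned, and that every rotation recorded at level $t$ has error at most $b_{t+1}/(10L)$. This holds for the seeds. Assume it at level $t-1$.

Suppose the true view of $j$ is within $\theta$ of $v$, and let $R$ be $R_j$ rounded to $\net$. Its view is within $2\theta$ of $v$, and $d_{ji}\asymp\theta$ for $i\in A$. By Lemma~\ref{lem:strip}(a,c), every $\ip{T_i}{S_{ji}}$ is at least a constant times $L/\theta$. Since $\rho_{ji}\ge1/2$, \eqref{eq:matchmean} shows that $j$ is accepted. So enough images are accepted at each level $t<\tau$, and every image of batch $\tau$ is accepted at some root.

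Conversely, suppose that $j$ is accepted at $R$. By~\eqref{eq:matchmean}, each of the two references contains an image $i$ with $\ip{T_i}{S_{ji}}\ge1$. Lemma~\ref{lem:strip}(b) gives $x,y\in\Omega$ with $|Rx-\tilde R_iy|\le2b_t$ and $|R_jx-R_iy|\le b_t$. By induction $|\tilde R_iy-R_iy|\le b_t$, and so
\[
|Rx-R_jx|\le4b_t .
\]
By Lemma~\ref{lem:strip}(d), the direction of $Rx$ is within $O(b_t/(L\theta))=o(1)$ of the common line of $R$ and $\tilde R_i$. Seen from the view of $R$, the two references lie in directions that make an angle between $45^\circ$ and $135^\circ$, by the placement of the children. The two common lines are perpendicular to these directions. Hence the two vectors $x$, each of length at least $L-1$, make an angle bounded away from $0$ and $\pi$. It follows that $\|R-R_j\|=O(b_t/L)$, which is at most $b_{t+1}/(10L)$ for large $L$.
\end{proof}

We turn to Algorithm~\ref{alg:cut}, and now let $N$ denote the number of images given to it. Passing to batch $\tau$ changes $N$ by a factor $1-o(1)$, which affects none of the estimates. With high probability, the true rotations and classes have the following properties.
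\begin{enumerate}
\item[(P1)] Each class contains a fixed positive fraction of the images. So does the set of images whose view is within angle $1/100$ of a given coordinate axis.
\item[(P2)] At most $N^2/\ell$ pairs $i\ne j$ have $d_{ij}\le2/\ell$, and the sum of $m(R_i,R_j)$ over these pairs is at most $LN^2/\sqrt\ell$.
\item[(P3)] For every unit vector $u$, at most $\ell B(1+N/L)$ views satisfy $|u\cdot n_i|\le4B/L$.
\end{enumerate}
Property (P1) is the law of large numbers. Property (P2) follows from Markov's inequality, since $P(d_{ij}\le s)=O(s^2)$ and $\E[d_{ij}^{-1};d_{ij}\le s]=O(s)$. Property (P3) follows from the Chernoff bound for the bands $|u\cdot n|\le5B/L$, with $u$ in a net of mesh $1/L$. We assume these properties from now on.

For a fixed candidate, let $\bar F(\tilde R)$ and $\bar w(\tilde R)$ be the conditional means of $F(\tilde R)$ and $w(\tilde R)$.

\begin{lemma}\label{lem:uniform}
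Assume~\eqref{eq:range} and $h^2\lambda^2LN\ge L^\delta$. With high probability, every spread $\tilde R\in\net^N$ satisfies
\[
|F(\tilde R)-\bar F(\tilde R)|=\Ot(L^{-\delta/2})\,\lambda LN^2,\qquad\|w(\tilde R)-\bar w(\tilde R)\|_G=\Ot(L^{-\delta/2})\,N^2 .
\]
\end{lemma}

\begin{proof}
For $x\in\Omega$, property (P3) gives
\[
\sum_j\int\Phi(R_ix,R_jy)\,dy\le2\pi\sum_je^{-(R_ix\cdot n_j)^2/2}=\Ot(1+N/L).
\]
By Schur's test, the joint covariance of the images restricted to $\Omega$ has norm at most $1+\lambda\,\Ot(1+N/L)$. By~\eqref{eq:range}, this is $\Ot(1)$.

Fix a spread candidate, a width $\beta\in\{b,B\}$ and bounded coefficients $c_{ij}$. Consider the quadratic form $\sum_{(i,j)\in E(\tilde R)}c_{ij}\ip{Y_i}{T_\beta(\tilde R_i,\tilde R_j)Y_j}$. By Lemma~\ref{lem:strip}(a), its operator has Hilbert--Schmidt norm $\Ot(N\sqrt L)$. For given $i$ and $x\in\Omega$, the kernel of block $(i,j)$ vanishes unless $|\tilde R_ix\cdot\tilde n_j|\le2B$. As the candidate is spread, this happens for $\Ot(1+N/L)$ indices $j$, and each contributes $\Ot(1)$ to the row integral. The same holds for columns, so the operator norm is $\Ot(1+N/L)$. By~\eqref{eq:hw} with $s=N\ell^2$, the form is within
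\[
\Ot\big(N^{3/2}\sqrt L+N+N^2/L\big)=\Ot\big(N^{3/2}\sqrt L\big)
\]
of its mean, except with probability $2e^{-N\ell^2}$.

We use this for $\beta=b$ with $c_{ij}=1$, and for $\beta=B$ with $c_{ij}=a_ia'_jL/m(\tilde R_i,\tilde R_j)$, where $a,a'\in\{\pm1\}^N$. Including the choice of the candidate, there are $e^{O(N\ell)}$ such forms, so a union bound applies. Together with~\eqref{eq:groth}, this bounds the two deviations by $\Ot(N^{3/2}\sqrt L)$ and $\Ot(N^{3/2}/(h\lambda\sqrt L))$. The claim follows from $\lambda\sqrt{LN}\ge h\lambda\sqrt{LN}\ge L^{\delta/2}$.
\end{proof}

\begin{lemma}\label{lem:select}
Assume~\eqref{eq:range} and $h^2\lambda^2LN\ge L^\delta$. Suppose that, with high probability, the list given to Algorithm~\ref{alg:cut} contains a candidate $R^\circ$ with $\|R^\circ_i-R_i\|\le b/(10L)$ for all $i$. Then the algorithm succeeds.
\end{lemma}

\begin{proof}
We work on the event of Lemma~\ref{lem:uniform}. Suppose that $(i,j)\in E(\tilde R)$, and that $\tilde R_i$ and $\tilde R_j$ are within $B/(10L)$ of $HR_i$ and $HR_j$ for some $H\in O(3)$. Then Lemma~\ref{lem:strip}(a,c) gives
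\begin{equation}\label{eq:bias}
\bar w_{ij}=\frac{1-\rho_{ij}(1+\Ot(1/L))}{h}=J_{ij}+\Ot\Big(\frac1{hL}\Big)=J_{ij}+\Ot(L^{-\delta/2}).
\end{equation}
The last step uses $\lambda^2N\le L$, which implies $(hL)^2\ge h^2\lambda^2LN$.

\emph{The accurate candidate is retained.} By (P3), $R^\circ$ is spread. By Lemma~\ref{lem:uniform}, \eqref{eq:bias} and (P2), its weights satisfy $\|w-J\|_G\le2N^2/\ell$. The matrix $\Sigma^*_{ij}=1-J_{ij}$ is feasible in~\eqref{eq:sdp}. The solution $\Sigma$ has entries in $[0,1]$, so its optimality gives
\[
\tfrac12\|\Sigma^*-\Sigma\|_1=\sum_{i,j}(\tfrac12-J_{ij})(\Sigma^*_{ij}-\Sigma_{ij})\le\sum_{i,j}(w_{ij}-J_{ij})(\Sigma^*_{ij}-\Sigma_{ij})\le2\|w-J\|_G .
\]
By (P1), each class $G_k$ contains an image $p_k$ whose row of $\Sigma^*-\Sigma$ has absolute sum $O(N/\ell)$. With these $p_k$, a misassigned image produces an entry of size at least $1/2$ in one of these rows. So $O(N/\ell)$ images are misassigned, $\|w-J(\tilde G)\|_G=O(N^2/\ell)$, and the pair is retained.

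\emph{The returned candidate fits most common lines.} Let $(\tilde R,\tilde G)$ be the output, and put
\[
F^*=\lambda\sum_{i\ne j}\rho_{ij}\,m(R_i,R_j).
\]
By Lemma~\ref{lem:strip}(c) and (P2), $\bar F(R^\circ)\ge F^*-o(\lambda LN^2)$. Since $F(\tilde R)\ge F(R^\circ)$, Lemma~\ref{lem:uniform} gives $\bar F(\tilde R)\ge F^*-o(\lambda LN^2)$.

By Lemma~\ref{lem:strip}(b), no pair contributes more to $\bar F(\tilde R)$ than to $F^*$. Each pair contributes at least a constant times $\lambda L$ to $F^*$. Call a pair \emph{good} if
\[
(i,j)\in E(\tilde R),\qquad\ip{T_b(\tilde R_i,\tilde R_j)}{S_{ij}}\ge1,\qquad d_{ij}\ge1/\ell .
\]
By the preceding bounds and (P2), all but $o(N^2)$ pairs are good.

Let $u_{ij}=u_{ji}=R_ic_{ij}=R_jc_{ji}$ be a unit vector on the true common line. For a good pair, Lemma~\ref{lem:strip}(b,d) gives $x,y\in\Omega$ with $|\tilde R_ix-\tilde R_jy|\le2b$, such that $x$ and $y$ are within $O(b\ell)$ of $sc_{ij}$ and $sc_{ji}$ for one number $s$. Here $|s|\ge L/2$, so
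\begin{equation}\label{eq:cl}
|\tilde R_ic_{ij}-\tilde R_jc_{ji}|=O(\varepsilon),\qquad\varepsilon=b\ell/L .
\end{equation}

\emph{Most rotations are accurate.} All but $o(N)$ images form good pairs with all but $o(N)$ others. By (P1), we can choose three such images, say $1,2,3$, which form good pairs with each other and whose views are within $1/100$ of the three coordinate axes. Then $u_{12},u_{13},u_{23}$ form a well-conditioned basis of $\R^3$. Any two of these vectors lie in the plane of one image. So, by~\eqref{eq:cl}, the vectors $\tilde R_1c_{12},\tilde R_1c_{13},\tilde R_2c_{23}$ have the same Gram matrix as this basis, up to $O(\varepsilon)$. By the polar decomposition, some $H\in O(3)$ maps the first triple to the second, up to $O(\varepsilon)$. Using~\eqref{eq:cl} again, $\|\tilde R_a-HR_a\|=O(\varepsilon)$ for $a=1,2,3$.

Let $I$ be the set of images that form good pairs with all of $1,2,3$. It omits $o(N)$ images. For $j\in I$ and $a=1,2,3$, we get $|\tilde R_jc_{ja}-HR_jc_{ja}|=O(\varepsilon)$. Every unit vector in the plane of image $j$ is a combination of the vectors $n_j\times n_a=\pm d_{ja}u_{ja}$ with bounded coefficients. Hence $\|\tilde R_j-HR_j\|=O(\varepsilon)$, which is at most $B/(10L)$ for large $L$.

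\emph{Most classes are correct.} By~\eqref{eq:bias} and (P2), the restriction of $\bar w(\tilde R)-J$ to $I\times I$ has absolute sum $o(N^2)$. The output was retained, so $\|w(\tilde R)-J(\tilde G)\|_G=o(N^2)$. With Lemma~\ref{lem:uniform}, the restriction of $J(\tilde G)-J$ to $I\times I$ therefore has norm $o(N^2)$. Its other entries are bounded and number $o(N^2)$, so $\|J(\tilde G)-J\|_G=o(N^2)$. This matrix is constant on each of the $K^4$ products of two sets of the form $G_k\cap\tilde G_l$, and thus $\|J(\tilde G)-J\|_1=o(N^2)$. By (P1), each class lies in a single part of $\tilde G$ up to $o(N)$ images, and different classes lie in different parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The list $\net^N$ contains a candidate whose errors are at most $1/L\le\ell/(10L)$, so part 1 follows from Lemma~\ref{lem:select}. Part 2 follows from Lemmas~\ref{lem:grow} and~\ref{lem:select}, since only $o(N)$ images lie outside batch $\tau$. The running time was bounded in Section~\ref{sec:alg}.
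\end{proof}

\section{Lower bounds}\label{sec:lower}

Both lower bounds concern the task of classifying one image when the classes of all the others are given. This task is easier than ours, since the given classes can be used to name the parts of a successful partition.

\begin{theorem}\label{thm:info}
Let $\tilde C$ be any estimator of $C(1)$ based on all the images, all the rotations and $C(2),\ldots,C(N)$. Then
\[
P\big(\tilde C=C(1)\big)\le\max_k\pi_k+O\big(h\lambda\sqrt{LN}\big).
\]
Furthermore, the conditional law of $(Y_1,Y_2)$ given the rotations and classes is at expected total variation distance $O(\lambda\sqrt L)$ from a law that does not depend on them.
\end{theorem}

The second statement shows that when $\lambda^2L\to0$, no function of two images locates their common line better than chance.

\begin{proof}
It suffices to prove bounds that are uniform over finite-dimensional projections of the images. For centered Gaussian laws with covariances $\Gamma,\Gamma'\succeq I$ and $\Delta=\Gamma-\Gamma'$, the two Kullback--Leibler divergences sum to
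\[
\tfrac12\operatorname{tr}(\Gamma^{-1}\Delta\Gamma'^{-1}\Delta)\le\tfrac12\hs\Delta^2 .
\]
By Pinsker's inequality, their total variation distance is at most $\hs\Delta/2$. By~\eqref{eq:cross}, changing $C(1)$ gives $\hs\Delta^2\le2h^2\lambda^2\sum_{j>1}\hs{S_{1j}}^2$. Since $\E\,d_{1j}^{-1}$ is finite, Lemma~\ref{lem:strip}(a) bounds the expectation of this by $O(h^2\lambda^2LN)$, which proves the first claim. For the second, delete the cross-covariance of $Y_1$ and $Y_2$. Then $\E\hs\Delta^2=O(\lambda^2L)$, and the resulting law is fixed because $S(R,R)$ does not depend on $R$.
\end{proof}

\begin{theorem}\label{thm:ld}
Assume~\eqref{eq:range} and $\lambda^2L\sqrt N\le L^{-\delta}$. Let $\chi$ be either $\mathbf 1\{C(1)=k\}-\pi_k$ or an entry of the $2\times2$ matrix $R_1^TR_2$. Let $f$ be a polynomial of degree at most $L^{\delta/10}$ in finitely many linear measurements of the images, whose coefficients may depend on $C(2),\ldots,C(N)$. Then
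\[
|\E\,f\chi|=O(L^{-\delta/4})\,(\E f^2)^{1/2}.
\]
\end{theorem}

Both choices of $\chi$ have mean zero and constant variance. So the mean squared error of such a polynomial is asymptotically no smaller than that of the estimator $0$, both for the class and for the relative orientation.

We use the following inequality of Schramm and Wein~\cite[Theorem 2.2 and Section 2.5]{SW}. Let $Y=X+Z$ be finite-dimensional, where $(\chi,X)$ has finite moments and $Z$ is standard Gaussian and independent of $(\chi,X)$. Let $\kappa_p$ be the tensor of joint cumulants of $\chi$ with $p$ coordinates of $X$. Then every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{eq:SW}
(\E f(Y)\chi)^2\le\E f(Y)^2\sum_{p=0}^D\frac{\|\kappa_p\|^2}{p!}.
\end{equation}
(In~\cite{SW}, $\chi$ is a function of $X$. Replacing $\chi$ by $\E[\chi\mid X]$ changes neither side.)

A direct application of~\eqref{eq:SW} is obstructed by pairs of images with unusually close views, which can dominate the high cumulants. We remove their effect by revealing their relative rotations.

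\begin{proof}[Proof of Theorem~\ref{thm:ld}]
\emph{Step 1: clusters.} Put $r=N^{-1/2}L^{-\delta/4}$. Partition the space of views into cells of diameter at most $r$ and measure of order $r^2$. Let $D_{ij}$ be the distance, in the metric $d$, between the cells of images $i$ and $j$. Join $i$ and $j$ if $D_{ij}\le r$, and call the connected components \emph{clusters}. Images in different clusters satisfy $d_{ij}\ge D_{ij}>r$.

Let $s=\lceil6/\delta\rceil$. Let $\mathcal E$ be the event that every cluster has at most $s$ images, that $\{1\}$ and $\{2\}$ are clusters, and that for every $i$
\begin{equation}\label{eq:sumD}
\sum_{j:\,D_{ij}>r}D_{ij}^{-1}\le c_0L\sqrt N ,
\end{equation}
where $c_0$ is a large constant. This event depends only on the cells of the images. As $Nr^2=L^{-\delta/2}$, the first condition fails with probability $O(N(Nr^2)^s)=O(1/L)$, and the second with probability $O(L^{-\delta/2})$. By the Chernoff bound, with probability $1-O(1/L)$, for all $i$ and all dyadic $t\ge r$ there are $O(Nt^2+\ell)$ images $j$ with $D_{ij}\le t$. The sum in~\eqref{eq:sumD} is then $O(N+\ell/r)=O(L\sqrt N)$. Hence $P(\mathcal E^c)=O(L^{-\delta/2})$.

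\emph{Step 2: side information.} Let $\mathcal I$ consist of the cells of all images, the classes $C(2),\ldots,C(N)$, and the relative rotations $R_i^{-1}R_j\in SO(3)$ within each cluster. We condition on $\mathcal I$ and assume $\mathcal E$. The rotations and classes of different clusters remain independent. Also $\E[\chi\mid\mathcal I]=0$, because the class and the in-plane angle of image $1$ keep their prior laws.

Let $Q$ be a cluster with relative rotations $g$. Each $R_j$, $j\in Q$, is uniform on a set of rotations whose views lie in the cell of $j$. These sets are right translates of each other, so they have a common Haar measure $\mu(g)$. Thus the law of $R_j$ has density $O(\omega_Q)$, where $\omega_Q=r^2/\mu(g)$, with respect to the uniform law on all rotations with view in that cell. The latter law is invariant under in-plane rotation. For $i\notin Q$ and any fixed rotations $R_i,R'_i,R'_j$ with views in the corresponding cells, Lemma~\ref{lem:strip}(e) therefore gives
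\begin{equation}\label{eq:tree}
\lambda^2\,\E_{R_j}\ip{S(R_i,R_j)}{S(R'_i,R'_j)}=O(\omega_Q\lambda^2\ell/D_{ij}).
\end{equation}
Without averaging, Lemma~\ref{lem:strip}(a) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:nontree}
0\le\lambda^2\ip{S(R_i,R_j)}{S(R'_i,R'_j)}=O(\lambda^2L/r)=O(\zeta),\qquad\zeta=L^{-3\delta/4}.
\end{equation}
Given only the cells, $g$ has density $O(\mu(g)r^{-2|Q|})$, supported on a set of Haar measure $O(r^{2(|Q|-1)})$. Consequently, given the cells, the variables $\omega_Q$ are independent and have expectation $O(1)$.

\emph{Step 3: reduction to cumulants of the covariance.} Project all images onto a finite-dimensional subspace that contains the measurements used by $f$. Given the rotations and classes, $X=(X_1,\ldots,X_N)$ is a centered Gaussian vector. The blocks of its covariance within a cluster are determined by $\mathcal I$. Let $\Gamma$ be the rest of the covariance. Its blocks $\Gamma_e$ are the projections of $\lambda\rho_{ij}S_{ij}$, where $e=(i,j)$ joins different clusters. As formal power series, with expectations conditional on $\mathcal I$,
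\[
\partial_t\log\E e^{t\chi+\ip uX}=\partial_t\log\E e^{t\chi+\ip{u}{\Gamma u}/2}.
\]
Compare the terms of equal degree in $u$ at $t=0$. We find that $\kappa_p=0$ for odd $p$, and that $\kappa_{2q}$ is $(2q)!/(2^qq!)$ times the symmetrization of the cumulant tensor $\kappa(\chi,\Gamma,\ldots,\Gamma)$ with $q$ copies of $\Gamma$. Symmetrization does not increase the norm, $(2q)!\le4^q(q!)^2$, and $\kappa_0=0$. So the sum in~\eqref{eq:SW} is at most
\begin{equation}\label{eq:Psi}
\Psi=\sum_{1\le q\le L^{\delta/10}}\ \sum_{e_1,\ldots,e_q}\|\kappa(\chi,\Gamma_{e_1},\ldots,\Gamma_{e_q})\|^2 .
\end{equation}

\emph{Step 4: bounding one term.} Merge the clusters $\{1\}$ and $\{2\}$ into a root. Consider the multigraph with edges $e_1,\ldots,e_q$ whose vertices are the root and the other clusters that these edges meet. If it is disconnected, the arguments of the cumulant split into two independent groups, and the cumulant vanishes. Otherwise fix a spanning tree, depending only on the multigraph. For a tree edge $e$, let $Q(e)$ be its endpoint farther from the root.

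The moment--cumulant formula writes the cumulant as a sum over partitions of its $q+1$ arguments. Each term is a tensor product of moments, one for each block, and the absolute values of the coefficients sum to at most $(q+1)^{q+1}$. Removing the projection can only increase the norm of a moment tensor. Since $|\chi|\le1$, $0\le\rho_{ij}\le1$ and the kernels are positive, the squared norm of the moment of a block is at most
\[
\E\prod_{e=(i,j)\text{ in the block}}\lambda^2\ip{S(R_i,R_j)}{S(R'_i,R'_j)},
\]
where $R'$ is an independent copy of $R$ given $\mathcal I$. Bound the factors of the non-tree edges by~\eqref{eq:nontree}. The remaining edges of the block form a forest. Remove them one at a time, starting farthest from the root. At each removal the rotations $R_j$, $j\in Q(e)$, occur in only one remaining factor, and we integrate them using~\eqref{eq:tree}. Every edge lies in exactly one block, so for a constant $c_1$,
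\begin{equation}\label{eq:oneterm}
\|\kappa(\chi,\Gamma_{e_1},\ldots,\Gamma_{e_q})\|^2\le(c_1q^2)^q\prod_{e\text{ not in the tree}}\zeta\ \prod_{e\text{ in the tree}}\frac{\omega_{Q(e)}\lambda^2\ell}{D_e}.
\end{equation}

\emph{Step 5: summation.} The clusters $Q(e)$ are distinct. Taking the expectation of~\eqref{eq:oneterm} given the cells therefore replaces each $\omega_{Q(e)}$ by a constant. To sum over $e_1,\ldots,e_q$, list the tree edges first, parents before children, and then the other edges. Each edge has at most $q$ possible positions in the sequence, two orientations, and $O(q)$ choices for an endpoint in a cluster that has already been reached. For a non-tree edge, the other endpoint has $O(q)$ choices, each of weight $\zeta$. For a tree edge, by~\eqref{eq:sumD}, the choices of the other endpoint have total weight $O(\lambda^2\ell L\sqrt N)=O(\zeta)$. Therefore, for a constant $c_2$,
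\[
\E[\Psi\mathbf 1_{\mathcal E}]\le\sum_{1\le q\le L^{\delta/10}}(c_2q^5\zeta)^q=O(\zeta),
\]
where we used $q^5\zeta\le L^{-\delta/4}$. Finally, apply~\eqref{eq:SW} conditionally on $\mathcal I$ on the event $\mathcal E$, and use $|\chi|\le1$ on its complement. The Cauchy--Schwarz inequality gives
\[
|\E f\chi|\le(\E f^2)^{1/2}\Big(\E[\Psi\mathbf 1_{\mathcal E}]^{1/2}+P(\mathcal E^c)^{1/2}\Big)=O(L^{-\delta/4})(\E f^2)^{1/2}.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For Gaussian random molecules in the range~\eqref{eq:range}, ab initio classification is governed by two quantities, up to arbitrarily small powers of $L$. The quantity $h^2\lambda^2LN$ decides whether the classes can be found, and this threshold is the same whether or not the orientations are known. The quantity $\lambda^2L\sqrt N$ separates a regime in which they are then found in polynomial time from one in which low-degree polynomials fail. For example, take $N=L$ and $h=1/2$. Pairwise detection of common lines fails below $\lambda=L^{-1/2}$, our polynomial-time algorithm works down to about $L^{-3/4}$, and exhaustive search works down to about $L^{-1}$.

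Several questions remain. The exponent of our running time is large because the seeds are enumerated, so the algorithm is not practical as it stands. The model omits shifts, the contrast transfer function and preferred orientations. It also omits the strong low-frequency signal from the overall shape of a real particle, which can make alignment easier. Finally, we have not determined the thresholds for $N>L^2$ or $\lambda>\min(1,L/N)$.

\appendix

\section{Proof of Lemma~\ref{lem:strip}}\label{app:strip}

Let $\theta\in[0,\pi/2]$ satisfy $\sin\theta=d$. Choose orthonormal coordinates in the two image planes whose first axes follow the common line, so that
\begin{equation}\label{eq:coords}
|Rx-R'y|^2=(x_1-y_1)^2+(x_2-y_2\cos\theta)^2+d^2y_2^2 .
\end{equation}
Integrating over $x$ gives
\begin{equation}\label{eq:marginal}
\int\Phi(Rx,R'y)\,dx\le2\pi\exp\Big(-\frac{d^2y_2^2}{2}-\frac{|y|^2}{2L^2}\Big).
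\end{equation}
Both formulas also hold with the roles of $x$ and $y$ exchanged. Rounding $x$ and $y$ to the lattice changes $|Rx-R'y|$ by at most $\sqrt2$. In particular, $|Rx-R'y|\le2b$ on the support of $T$.

(d) By~\eqref{eq:coords}, $|x_1-y_1|\le2b$ and $|x_2|,|y_2|\le2b/d$.

(a) By~\eqref{eq:marginal}, the integral of $\Phi(Rx,R'y)$ over $\R^4$ is $O(L/(d+1/L))$. This bounds $m$ from above, and also bounds $\hs S^2$ because $\Phi\le1$. For the lower bound, consider the region
\[
1.2L\le y_1\le1.5L,\qquad|y_2|\le\tfrac12\min(1/d,L),\qquad|x_1-y_1|\le1,\qquad|x_2-y_2\cos\theta|\le1 .
\]
It lies in $\Omega\times\Omega$, and $\Phi$ is bounded below on it. By~\eqref{eq:coords}, the support of $T$ has volume $O(b^3L/d)$. The bounds on the operator norms follow from Schur's test.

(b) The first claim holds because the kernel of $T$ is the indicator of a subset of $\Omega\times\Omega$. If no pair $x,y$ as stated exists, then $\Phi(Qx,Q'y)\le e^{-\ell^2/2}$ on the support of $T$. Then $\ip{T}{S(Q,Q')}=O(L^4e^{-\ell^2/2})<1$.

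(c) If $(x,y)\in\Omega\times\Omega$ is outside the support of $T$, then
\[
|Qx-Q'y|\ge b-\sqrt2-\frac{(4L+2)b}{10L}\ge\frac b2 .
\]
These points carry mass $O(L^4e^{-\ell^2/8})\le1$, which proves the first claim.

It remains to show that $m(Q,Q')=m(R,R')+\Ot(1)$ when $d\ge1/\ell$. In this case $d(Q,Q')\ge1/(2\ell)$. The set $\Omega$ differs from the annulus $L\le|x|\le2L$ only within distance $1$ of its two boundary circles. By~\eqref{eq:marginal}, replacing $\Omega$ by the annulus changes each of the two masses by $O(\ell)$. For the annulus, the mass depends only on $\cos\theta$. Its derivative in $\cos\theta$ is the integral of $x_2y_2\Phi$, which is $O(L/\sin^3\theta)=\Ot(L)$. The two values of $\cos\theta$ differ by $O(b/L)$, and the claim follows.

(e) The point $Q'Uy$ is uniform on a circle of radius $|y|$, so $\E_U\Phi(Qx,Q'Uy)=O(1/(1+|y|))$ uniformly in $x$. By~\eqref{eq:marginal}, the expected inner product is at most a constant times
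\[
\int\frac{e^{-y_1^2/(2L^2)}}{1+|y_1|}\,dy_1\int e^{-d^2y_2^2/2}\,dy_2=O(\ell/d).
\]
This completes the proof.\qed

\section{Gaussian deviation inequalities}\label{app:gauss}

We use two standard inequalities. Let $V$ be a centered Gaussian vector whose covariance has operator norm at most $\sigma^2$, and let $M$ be a matrix. The Hanson--Wright inequality~\cite{rv} states that, for an absolute constant $c$ and every $s\ge1$, with probability at least $1-2e^{-s}$,
\begin{equation}\label{eq:hw}
|\ip V{MV}-\E\ip V{MV}|\le c\,\sigma^2\big(\sqrt s\,\hs M+s\|M\|\big).
\end{equation}
If $Z$ is a standard Gaussian vector and $f$ is $\Lambda$-Lipschitz, then with probability at least $1-e^{-s}$,
\begin{equation}\label{eq:lip}
f(Z)\le\E f(Z)+\Lambda\sqrt{2s}.
\end{equation}
The operators $T_b$ have finite rank, so only the finite-dimensional statements are needed.

\begin{thebibliography}{99}
\small
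\bibitem{AS} Y.~Aizenbud and Y.~Shkolnisky. A max-cut approach to heterogeneity in cryo-electron microscopy. arXiv:1609.01100, 2016.
\bibitem{alonnaor} N.~Alon and A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{anden} J.~And\'en and A.~Singer. Structural variability from noisy tomographic projections. \emph{SIAM J. Imaging Sci.}, 11, 2018.
\bibitem{akk} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. System Sci.}, 58, 1999.
\bibitem{balanov} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer, and N.~Sharon. Provable method of moments for cryo-EM. arXiv:2610.17892, 2026.
\bibitem{bbknpw} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry, and A.~S. Wein. Estimation under group actions: recovering orbits from invariants. \emph{Appl. Comput. Harmon. Anal.}, 66, 2023.
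\bibitem{egv} B.~Even, C.~Giraud, and N.~Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint, 2025.
\bibitem{fan} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang, and S.~Xu. Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. arXiv:2107.01305, 2021.
\bibitem{gv} O.~Gu\'edon and R.~Vershynin. Community detection in sparse networks via Grothendieck's inequality. \emph{Probab. Theory Related Fields}, 165, 2016.
\bibitem{kks} E.~Katsevich, A.~Katsevich, and A.~Singer. Covariance matrix estimation for the cryo-EM heterogeneity problem. \emph{SIAM J. Imaging Sci.}, 8, 2015.
\bibitem{kaz} A.~Kaz, A.~Kaz, and E.~D. Zhong. A meta-algorithm for ab initio reconstruction of complex mixtures in cryo-EM. arXiv:2608.25388, 2026.
\bibitem{kireeva} A.~Kireeva, A.~S. Bandeira, and D.~Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424, 2024.
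\bibitem{li} Z.~Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522, 2026.
\bibitem{muller} T.~Muller, A.~L. Duncan, E.~J. Verbeke, and J.~Kileel. Algebraic constraints and algorithms for common lines in cryo-EM. arXiv:2403.16879, 2024.
\bibitem{penczek} P.~A. Penczek, R.~A. Grassucci, and J.~Frank. The ribosome at improved resolution: new techniques for merging and orientation refinement in 3D cryo-electron microscopy of biological particles. \emph{Ultramicroscopy}, 53, 1994.
\bibitem{romanov} E.~Romanov, T.~Bendory, and O.~Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. arXiv:2007.11482, 2020.
\bibitem{rv} M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.}, 18, 2013.
\bibitem{scheres} S.~H.~W. Scheres. RELION: implementation of a Bayesian approach to cryo-EM structure determination. \emph{J. Struct. Biol.}, 180, 2012.
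\bibitem{SW} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50, 2022. arXiv:2008.02269.
\bibitem{shatsky} M.~Shatsky, R.~J. Hall, E.~Nogales, J.~Malik, and S.~E. Brenner. Automated multi-model reconstruction from single-particle electron microscopy data. \emph{J. Struct. Biol.}, 170, 2010.
\bibitem{wilson} A.~Singer. Wilson statistics: derivation, generalization and applications to electron cryomicroscopy. \emph{Acta Crystallogr. A}, 77, 2021.
\bibitem{szsh} A.~Singer, Z.~Zhao, Y.~Shkolnisky, and R.~Hadani. Viewing angle classification of cryo-electron microscopy images using eigenvectors. \emph{SIAM J. Imaging Sci.}, 4, 2011.
\end{thebibliography}

\end{document}
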